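\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\dis}{\mathrm{disc}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\h}{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Domain Adaptation in Polynomial Time:\\ Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrepancy minimization adapts a classifier to a new domain by reweighting the labeled source sample until it resembles the target. For the 0-1 loss, the algorithm of \citet{mmr} takes time exponential in the dimension. We show that, for linear classifiers and an arbitrary source sample, guarantees of the same kind can be achieved in polynomial time. Suppose that some reweighting, which increases no weight by more than a factor $B$, has discrepancy $\tau$ to the target, and that a fraction $\eta$ of the labels is adversarial. For centered log-concave targets and $\eta\le c/B^2$, our algorithm learns homogeneous halfspaces with target error $O(\tau+B\eta)$, which is optimal even with unlimited computation. It needs to know none of $\tau,B,\eta$. We also give a dimension-free bound for every target distribution, in terms of a normalized margin. Finally, we consider the weaker, statistically sufficient condition that the source puts mass $\delta$ on every disagreement region that is heavy under the target. The noise rate that can be tolerated in polynomial time is then $e^{-\Theta(1/\delta)}$, assuming that noisy XOR equations are hard. Thus, discrepancy has a computational role that one-sided conditions cannot fill.
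\end{abstract}

\section{Introduction}

Learning theory asks two things of an algorithm: that it use few examples, and that it run in polynomial time. In \emph{domain adaptation}, where the labeled examples come from a source distribution and the classifier is tested on a different target distribution, the first requirement has been studied at length. Much less is known about the second, which is the subject of this paper.

\citet{bendavid} bounded the target error of a classifier using a distance between distributions defined by the hypothesis set. \citet{mmr} extended that distance to general losses under the name \emph{discrepancy}, and derived an algorithm from it: reweight the source sample so as to minimize the discrepancy, then train on the reweighted sample. For the square loss, the minimization is a semi-definite program (SDP), which was studied further by \citet{cm}. For halfspaces in $\Rset^d$ and the 0-1 loss, it is a linear program whose size is exponential in $d$, and the training step that follows is an agnostic learning problem. Mansour et al.\ solved the one-dimensional case, pointed out a connection with agnostic learning, and called for efficient approximations. Fifteen years later, \citet{ckksv} observed that the discrepancy bounds still came without polynomial-time algorithms, and proved that the discrepancy is hard to compute in general.

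Efficient algorithms are known when the \emph{source} is well behaved. Without any shift, \citet{abl} learn homogeneous halfspaces under log-concave distributions with error linear in the rate of adversarial noise. See \citet{dktz} and \citet{fcg} for weaker assumptions, and \citet{zheng} for affine halfspaces. Testable learning with distribution shift \citep{ksv,ckksv} starts from a structured source, such as a Gaussian, and may reject the target. Its distribution-free variants face computational barriers \citep{kk,kpsv}. Reweighting is meant for the opposite situation, in which the source is a large uncontrolled collection and only an unknown part of it resembles the target. The results just cited do not apply to such a source, and agnostic learning under an arbitrary distribution is believed to be intractable \citep{daniely}.

This paper gives polynomial-time algorithms for arbitrary sources. Suppose that some reweighting with weights at most $B$ times the uniform ones has discrepancy $\tau$, and that some halfspace mislabels at most a fraction $\eta$ of the sample. Discrepancy minimization then has target error at most $\tau+2B\eta$ with respect to that halfspace. For centered log-concave targets and homogeneous halfspaces, we achieve error
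\[
O(\tau+B\eta)
\]
in polynomial time, provided that $B^2\eta$ is below an absolute constant (Theorem~\ref{th:main}). The bound holds for all reweightings at once, and none of them is ever computed. For an arbitrary target, we prove a bound that is linear in $\tau$, independent of the dimension, and involves only a normalized margin (Theorem~\ref{th:general}). It covers affine and polynomial classifiers. The main observation is that, although the 0-1 discrepancy says nothing about the lengths of the points, one can choose these lengths so that the source inherits the margins of the target.

Statistically, a small discrepancy is more than adaptation requires. One-sided conditions suffice, such as those of \citet{hk}, which only ask the source to cover the regions that matter for the target. We determine their computational cost. If every disagreement region of target mass more than $\epsilon$ has source mass more than $\delta$, our algorithm tolerates noise rate $e^{-O(1/\delta)}$ (Theorem~\ref{th:cover}). Under a standard assumption on noisy XOR equations, this exponential dependence is necessary, even for a Gaussian target (Theorem~\ref{th:hard}). For that target and a fixed small accuracy, the tolerable noise rates compare as follows.
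\begin{center}
\begin{tabular}{lcc}
Assumption on the source & Unlimited time & Polynomial time\\ \hline
small discrepancy after reweighting by at most $B$ & $\Theta(1/B)$ & $\Omega(1/B^2)$\\
coverage with $\delta=1/B$ & $\Theta(1/B)$ & $e^{-\Theta(B)}$
\end{tabular}
\end{center}

Section~\ref{sec:prelim} fixes the notation and recalls what can be done with unlimited computation. Section~\ref{sec:rescale} presents the rescaling and our basic algorithm. Section~\ref{sec:disc} proves the guarantees based on the discrepancy. Section~\ref{sec:cover} gives the upper and lower bounds under coverage alone.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Learning Set-Up}

For a nonzero $w\in\Rset^d$, $d\ge2$, let $h_w(x)=\sgn(w\cdot x)$, with $\sgn(0)=+1$. These classifiers form the hypothesis set $H$. For a distribution $D$ on $\Rset^d$, we write $\L_D(h,h')=\Pr_{x\sim D}[h(x)\ne h'(x)]$, and abbreviate $h_w$ to $w$ in this notation.

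The learner receives a sample $(x_1,y_1),\dots,(x_m,y_m)$ with $x_i\ne0$ and $y_i\in\{-1,+1\}$. We make no assumption about how it was generated. The uniform distribution on the sample is denoted by $\h Q$ and the target distribution by $P$.

Throughout, $w^*$ is a unit vector and $\eta\in[1/m,1]$ is a number such that $h_{w^*}(x_i)\ne y_i$ for at most $\eta m$ indices. These indices are called \emph{noisy} and the others \emph{clean}. We seek a classifier $h$ for which $\L_P(h,w^*)$ is small. Its error with respect to any target labeling function $f_P$ is then at most $\L_P(w^*,f_P)+\L_P(h,w^*)$.

We treat real numbers as exact. Computing an eigenvector, or solving an SDP to a prescribed accuracy, counts as polynomial time.

\subsection{Discrepancy and Coverage}

\begin{definition}[Discrepancy]
The discrepancy between two distributions $D$ and $D'$ is
\[
\dis(D,D')=\sup_{h,h'\in H}\big|\L_D(h,h')-\L_{D'}(h,h')\big|.
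\]
A \emph{$B$-reweighting} is a distribution $\h Q'$ on the $m$ sample points that gives each of them weight at most $B/m$.
\end{definition}

\begin{definition}[Coverage Modulus]
For $\delta\ge0$, let
\[
\omega(\delta)=\sup\{\L_P(h,h')\colon h,h'\in H,\ \L_{\h Q}(h,h')\le\delta\}.
\]
\end{definition}

The value $\omega(0)$ is the mass of the largest \emph{unlabeled region} in the sense of \citet{mmr}. The following elementary facts serve as our benchmarks.

\begin{proposition}
\label{prop:bench}
Let $\h Q'$ be a $B$-reweighting and let $\tau=\dis(P,\h Q')$.
\begin{enumerate}
\item[(a)] A minimizer $h\in H$ of the $\h Q'$-weighted error has $\L_P(h,w^*)\le\tau+2B\eta$.
\item[(b)] $\omega(\delta)\le\tau+B\delta$ for all $\delta$.
\item[(c)] A minimizer $h\in H$ of the unweighted error has $\L_P(h,w^*)\le\omega(2\eta)$. If $\eta m$ is an integer, no algorithm can guarantee less than $\omega(2\eta)/2$ for all labelings of the given points and all admissible $w^*$.
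\end{enumerate}
\end{proposition}

\begin{proof}
In (a), both $h$ and $w^*$ have weighted error at most $B\eta$, so $\L_{\h Q'}(h,w^*)\le2B\eta$. Part (b) follows from $\L_{\h Q'}\le B\L_{\h Q}$. In (c), we have $\L_{\h Q}(h,w^*)\le2\eta$. Conversely, if two hypotheses disagree on at most $2\eta m$ points, there is a labeling on which each makes at most $\eta m$ mistakes. Either one may then be $w^*$.
\end{proof}

\subsection{Target Distributions}
\label{sec:targets}

An invertible linear change of coordinates affects neither $H$, nor $\dis$, nor $\omega$. We use the unlabeled target data only to choose coordinates. We call $P$ \emph{normalized} if $\E_P[xx^\top]\preceq I$. Our sharpest result uses the following condition.

\begin{definition}[Regularity]
For an integer $\kappa\ge1$, the distribution $P$ is \emph{$\kappa$-regular} if, for all unit vectors $w,w'$,
\[
\kappa^{-1}\norm{w-w'}\le\L_P(w,w')\le\kappa\norm{w-w'}.
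\]
\end{definition}

For the standard Gaussian, $\L_P(w,w')$ is the angle between $w$ and $w'$ divided by $\pi$, so $\kappa=4$ will do. Every isotropic log-concave distribution is regular with an absolute constant. The lower bound is listed by \citet{abl}, as is the bound $Ce^{-c\norm{x}}$ on two-dimensional marginal densities, which gives the upper bound.

We will use several times the inequality
\begin{equation}
\label{eq:normalize}
\Big\|\frac{u}{\norm u}-\frac{u'}{\norm{u'}}\Big\|\le\frac{2\norm{u-u'}}{\norm u}.
\end{equation}
It shows that a linear map of bounded condition number changes $\kappa$ by a bounded factor. Hence any centered log-concave density becomes regular, with an absolute constant, once it is whitened using the empirical covariance of polynomially many unlabeled points.

\section{Rescaling the Source Sample}
\label{sec:rescale}

Multiplying a point by a positive number does not change its classification. Short points limit the influence of wrong labels, while long points have large margins. The next lemma balances the two. It is a variant, with a trace constraint, of the normalizations of \citet{tyler} and \citet{forster}. Preprocessing of this kind was used for noisy halfspaces by \citet{bfkv} and \citet{dkt}.

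\begin{lemma}
\label{lem:rescale}
One can compute in polynomial time a matrix $M\succ0$ with $\tr M=1$ such that the vectors $a_i=y_ix_i/\sqrt{x_i^\top Mx_i}$ satisfy
\begin{equation}
\label{eq:cov}
\frac1m\sum_{i=1}^m a_ia_i^\top\preceq2I.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\norm{x_i}=1$. The function $\Phi(M)=\frac1m\sum_i\log(x_i^\top Mx_i)$ is at most $0$ on positive definite matrices of trace one. Start from $M=I/d$, where it equals $-\log d$. If \eqref{eq:cov} fails, there is a unit eigenvector $v$ for which the numbers $r_i=(v\cdot x_i)^2/x_i^\top Mx_i$ sum to more than $2m$. Replace $M$ by $(M+\lambda vv^\top)/(1+\lambda)$ with $\lambda=1/(2m)$. Then $\Phi$ increases by
\[
\frac1m\sum_i\log(1+\lambda r_i)-\log(1+\lambda)
\ge\frac1m\log\Big(1+\lambda\sum_ir_i\Big)-\lambda
\ge\frac{\log2-1/2}{m}\ge\frac1{6m}.
\]
Thus the process stops after at most $6m\log d$ updates.
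\end{proof}

The matrix $M$ also supplies a tool for the analysis. If $g$ is drawn from $N(0,M)$, then
\begin{equation}
\label{eq:g}
\E\norm g^2=1\qquad\text{and}\qquad a_i\cdot g\sim N(0,1)\ \text{ for every }i.
\end{equation}
A small multiple of $g$ is therefore a small perturbation for the target, yet it moves every source margin by the same typical amount.

\paragraph{Algorithm \textsc{Adapt}.}
Compute the vectors $a_i$. Set $w_1=0$ and, for $t=1,\dots,m$, perform the batch perceptron update
\[
w_{t+1}=w_t+F_t,\qquad F_t=\frac1m\sum_{i\colon a_i\cdot w_t\le0}a_i.
\]
Let $v_t=w_t/\norm{w_t}$, or any unit vector if $w_t=0$. Return the majority vote $\bar h$ of $h_{v_1},\dots,h_{v_m}$.

\medskip
The iterates need not have a small source error. What is small is their error weighted by the margins $\alpha_i=a_i\cdot w^*$, which are non-negative for clean $i$.

\begin{lemma}
\label{lem:perceptron}
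Let $e_t=\frac1m\sum\alpha_i$, where the sum is over the clean $i$ with $a_i\cdot v_t\le0$. Then $\frac1m\sum_{t=1}^me_t\le3\sqrt\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:cov} and the Cauchy--Schwarz inequality, $\norm{F_t}\le\sqrt2$ and $\frac1m\sum_{i\text{ noisy}}|\alpha_i|\le\sqrt{2\eta}$. Since $F_t\cdot w_t\le0$, we get $\norm{w_{m+1}}^2\le2m$. Every index counted in $e_t$ is counted in $F_t$, so $F_t\cdot w^*\ge e_t-\sqrt{2\eta}$. Summing over $t$ gives
\[
\sum_te_t\le m\sqrt{2\eta}+w_{m+1}\cdot w^*\le m\sqrt{2\eta}+\sqrt{2m}.
\]
The claim follows from $\eta\ge1/m$.
\end{proof}

\section{Domain Adaptation: Discrepancy Guarantees}
\label{sec:disc}

In this section, $\h Q'$ is an arbitrary $B$-reweighting and $\tau=\dis(P,\h Q')$. They are used only in the analysis.

\subsection{Arbitrary targets}

Some dependence on the target is unavoidable, since the case $P=\h Q$ contains distribution-free agnostic learning. Our bound depends on $P$ only through the margin of $w^*$. When $P$ is whitened, this margin is measured relative to the root mean square of $w^*\cdot x$, rather than the length of $x$.

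\begin{theorem}
\label{th:general}
Let $P$ be any normalized distribution. For every $\gamma\in(0,1]$, the output of \textsc{Adapt} satisfies
\[
\L_P(\bar h,w^*)\le16\,\tau+14\Pr_{x\sim P}\big[|w^*\cdot x|\le\gamma\big]+22\Big(\frac{B^2\eta}{\gamma^2}\Big)^{1/3}.
\]
\end{theorem}

\begin{proof}
Fix $\rho\in(0,1]$ and let $\Delta(\rho)=\E_g[\L_P(w^*,w^*+\rho g)]$. If $|\alpha_i|<\rho$, then by \eqref{eq:g} the vectors $w^*$ and $w^*+\rho g$ classify $x_i$ differently with probability at least $\Pr[N(0,1)>1]\ge1/7$. Hence
\[
\h Q'\{i\colon|\alpha_i|<\rho\}\le7\E_g[\L_{\h Q'}(w^*,w^*+\rho g)]\le7\tau+7\Delta(\rho).
\]
An index on which $v_t$ and $w^*$ disagree is noisy, or has $|\alpha_i|<\rho$, or contributes at least $\rho/m$ to $e_t$. Therefore
\[
\L_{\h Q'}(v_t,w^*)\le B\eta+7\tau+7\Delta(\rho)+Be_t/\rho.
\]
Passing to $P$ costs another $\tau$. By Lemma~\ref{lem:perceptron} and $\eta\le\sqrt\eta/\rho$,
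\begin{equation}
\label{eq:average}
\frac1m\sum_{t=1}^m\L_P(v_t,w^*)\le8\tau+7\Delta(\rho)+\frac{4B\sqrt\eta}{\rho}.
\end{equation}
This inequality holds for every $P$.

Since $P$ is normalized, $\E_g\E_P[(g\cdot x)^2]\le1$, and Chebyshev's inequality gives
\[
\Delta(\rho)\le\Pr_P[|w^*\cdot x|\le\gamma]+\rho^2/\gamma^2.
\]
We may assume $B\sqrt\eta\le\gamma$, since otherwise the statement is trivial. Take $\rho=\gamma(B\sqrt\eta/\gamma)^{1/3}$. The error of the majority vote is at most twice the left-hand side of \eqref{eq:average}, which proves the theorem.
\end{proof}

For example, let $x$ be the whitened vector of monomials of degree at most $k$ in a log-concave random vector. \citet{cw} showed that a polynomial $p$ of degree $k$ with $\E[p^2]=1$ satisfies $\Pr[|p|\le\gamma]=O(k\gamma^{1/k})$ under such a distribution. Theorem~\ref{th:general} then gives error $O\big(\tau+k(B^2\eta)^{1/(2k+3)}\big)$ for polynomial classifiers of degree $k$. The case $k=1$ is that of affine halfspaces.

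\subsection{The optimal rate for regular targets}

For a $\kappa$-regular target, we improve the output of \textsc{Adapt} by solving a sequence of maximum eigenvalue minimization problems. Let $\Lambda=2^{14}\kappa^4$.

\paragraph{Algorithm \textsc{Refine}.}
Run \textsc{Adapt}, and let $w$ be the unit vector in the direction of $\bar v=\frac1m\sum_tv_t$ (any unit vector if $\bar v=0$). For each scale $\theta=\frac12,\frac14,\dots,2^{-\lceil\log_2m\rceil}$, repeat the following step $8\Lambda$ times.
\begin{enumerate}
\item[(1)] Let $J=\{i\colon y_i\,w\cdot x_i<0\}$ and, for $i\in J$, let
\[
p_i=\theta\Big(\frac{y_ix_i}{|w\cdot x_i|}+w\Big).
\]
Each $p_i$ is orthogonal to $w$.
\item[(2)] For $k=1,\dots,|J|$, solve to additive accuracy $\Lambda$ the SDP
\[
\min_q\ \lambda_{\max}\Big(\sum_{i\in J}q_ip_ip_i^\top\Big)
\quad\text{subject to}\quad0\le q_i\le1/k,\quad\sum_{i\in J}q_i=1.
\]
Keep the solution $q$ for the largest $k$ at which the value found is at most $2\Lambda$. If there is none, end the step with $w$ unchanged.
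\item[(3)] Let $F=\sum_iq_ip_i$, and replace $w$ by the unit vector in the direction of $w+\frac{\theta}{4\Lambda}F$.
\end{enumerate}
Return the final vector $\h w$.

\medskip
The use of shrinking scales and soft outlier removal follows \citet{abl}. Division by $|w\cdot x_i|$ appears in work on Massart and Tsybakov noise \citep{ckmy,dkktz}. Searching for new weights at each step, without identifying the good part of the data, is the approach of \citet{kelner} to semi-random sparse recovery.

We must show that the SDP has a well-spread solution, although the discrepancy bounds no moments and controls only one direction at a time. We use a minimax argument, in the spirit of the bounded-covariance cores of \citet{scv}. Let
\[
\theta_*=2^{12}\kappa\Lambda(\tau+B\eta).
\]

\begin{lemma}
\label{lem:core}
Let $w$ be a unit vector with $\norm{w-w^*}\ge\theta/4$, where $\theta\ge\theta_*$, and let $\mu=\theta/(16\kappa)$. Then there is a probability vector $q$ on $J$ with $q_i\le B/(\mu m)$ for all $i$ and $\sum_iq_ip_ip_i^\top\preceq\Lambda I$.
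\end{lemma}

\begin{proof}
Let $u$ be orthogonal to $w$. If $|w\cdot x_i|<|u\cdot x_i|$, then $w+u$ and $w-u$ disagree on $x_i$. After normalization, these two vectors are at distance at most $2\norm u$. Thus
\begin{equation}
\label{eq:tail}
\h Q'\{i\colon|w\cdot x_i|<|u\cdot x_i|\}\le\tau+2\kappa\norm u.
\end{equation}
Choose $u$ not orthogonal to any $x_i$ with $w\cdot x_i=0$, and let its length tend to zero. This gives $\h Q'\{i\colon w\cdot x_i=0\}\le\tau$.

A clean index with $w\cdot x_i\ne0$ on which $w$ and $w^*$ disagree belongs to $J$. By regularity, $\L_P(w,w^*)\ge4\mu$. Since $2\tau+B\eta\le\mu$, we obtain
\[
\h Q'(J)\ge4\mu-2\tau-B\eta\ge3\mu.
\]

Now let $A\succeq0$ have trace one and satisfy $Aw=0$, and draw $\xi$ from $N(0,A)$. If $i\in J$ and $p_i^\top Ap_i>\Lambda$, then $|p_i\cdot\xi|>\sqrt\Lambda/2$ with probability at least $1/2$. That event is the same as $|w\cdot x_i|<|u\cdot x_i|$ for $u=2\theta\xi/\sqrt\Lambda$. Taking expectations in \eqref{eq:tail} and using $\E\norm\xi\le1$ yields
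\[
\h Q'\{i\in J\colon p_i^\top Ap_i>\Lambda\}\le2\tau+\frac{8\kappa\theta}{\sqrt\Lambda}=2\tau+\mu\le2\mu.
\]
So the indices in $J$ with $p_i^\top Ap_i\le\Lambda$ have $\h Q'$-mass at least $\mu$. Conditioning $\h Q'$ on them gives a probability vector $q$ with $q_i\le B/(\mu m)$ and $\sum_iq_ip_i^\top Ap_i\le\Lambda$.

This last sum is bilinear in $(q,A)$, and both variables range over compact convex sets. By the minimax theorem, a single $q$ works for all $A$. Since every $p_i$ is orthogonal to $w$, this proves the lemma.
\end{proof}

The solution found by the algorithm may be unrelated to $\h Q'$. This does no harm, because every clean point of $J$ pushes $w$ toward $w^*$.

\begin{lemma}
\label{lem:step}
A step at scale $\theta$ moves $w$ by at most $\theta/\sqrt{8\Lambda}$. If $\theta\ge\theta_*$ and $\theta/4\le\norm{w-w^*}\le\theta$, it decreases $\norm{w-w^*}^2$ by at least $\theta^2/(8\Lambda)$.
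\end{lemma}

\begin{proof}
We have $\norm F^2\le2\Lambda$ and $F\cdot w=0$. The normalization in (3) is therefore a projection onto the unit ball, and does not increase the distance to any unit vector. This gives the first claim.

For the second, let $\mu=\theta/(16\kappa)$, so that $\mu\ge256\Lambda B\eta\ge B/m$. By Lemma~\ref{lem:core}, the algorithm selects some $k\ge\lfloor\mu m/B\rfloor\ge\mu m/(2B)$. The total $q$-weight $\zeta$ of the noisy indices thus satisfies
\[
\zeta\le\frac{\eta m}{k}\le\frac{2B\eta}{\mu}\le\frac1{128\Lambda}.
\]
Let $e=w^*-w$. For a clean $i\in J$, we have
\[
p_i\cdot e=p_i\cdot w^*\ge\theta\,w\cdot w^*=\theta(1-\norm e^2/2)\ge7\theta/8.
\]
By the Cauchy--Schwarz inequality, the noisy indices contribute at least $-\sqrt{2\Lambda\zeta}\,\norm e\ge-\theta/8$ to $F\cdot e$. Hence $F\cdot e\ge\theta/2$, and
\[
\Big\|e-\frac{\theta}{4\Lambda}F\Big\|^2\le\norm e^2-\frac{\theta^2}{4\Lambda}+\frac{\theta^2}{8\Lambda}.\qedhere
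\]
\end{proof}

\begin{theorem}
\label{th:main}
For every $\kappa$ there are constants $c,C>0$ with the following property. Let $P$ be $\kappa$-regular. For every sample, every $B$ with $B^2\eta\le c$, and every $B$-reweighting $\h Q'$, the polynomial-time algorithm \textsc{Refine} returns a vector $\h w$ with
\[
\L_P(\h w,w^*)\le C\big(\dis(P,\h Q')+B\eta\big).
\]
\end{theorem}

\begin{proof}
We may assume $\theta_*\le1/2$, since otherwise the bound is trivial for large $C$. Take $c=(144\kappa^2)^{-4}$. By regularity and \eqref{eq:normalize}, $\Delta(\rho)\le2\kappa\rho$. Inequality \eqref{eq:average} with $\rho=(B^2\eta)^{1/4}$ gives
\[
\norm{\bar v-w^*}\le\frac\kappa m\sum_t\L_P(v_t,w^*)\le8\kappa\tau+18\kappa^2(B^2\eta)^{1/4}\le\frac14.
\]
So the first scale starts with $\norm{w-w^*}\le1/2$.

Suppose that a scale $\theta\ge\theta_*$ starts with $\norm{w-w^*}\le\theta$. By Lemma~\ref{lem:step}, the squared distance drops by at least $\theta^2/(8\Lambda)$ at each step that starts at distance between $\theta/4$ and $\theta$. The distance therefore falls below $\theta/4$ within the $8\Lambda$ steps. From then on it stays below $\theta/2$, because a step has length at most $\theta/4$ and can increase the distance only from below $\theta/4$. Thus the next scale starts with $\norm{w-w^*}\le\theta/2$.

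Let $\theta_1$ be the first scale smaller than $\theta_*$. It exists because $\theta_*>\eta\ge1/m$. By induction, it starts with $\norm{w-w^*}\le\theta_1$. All the remaining steps together move $w$ by at most $2\sqrt{8\Lambda}\,\theta_1$. Hence $\L_P(\h w,w^*)\le\kappa(1+2\sqrt{8\Lambda})\,\theta_*$.
\end{proof}

Without any condition on $\eta$, the theorem gives the bound $O(\tau+B^2\eta)$. For each fixed $B$, this is within a constant factor of Proposition~\ref{prop:bench}(a). For random samples we obtain the following generalization bound.

\begin{corollary}
\label{cor:iid}
There are absolute constants $c,C>0$ such that the following holds. Let $P$ have a centered log-concave density, with labeling function $f_P$. Let $Q$ be any distribution on $\Rset^d\setminus\{0\}$, with labeling function $f_Q$. Let $Q'$ be any distribution with $Q'\le BQ$, and let $h^*\in H$ satisfy $B^2(\L_Q(h^*,f_Q)+1/m)\le c$. From $m$ labeled source points and polynomially many unlabeled target points, one can compute in polynomial time an $h\in H$ such that, with probability at least $0.99$,
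\[
\L_P(h,f_P)\le\L_P(h^*,f_P)+C\Big(\dis(P,Q')+B\,\L_Q(h^*,f_Q)+\sqrt{Bd/m}\Big).
\]
\end{corollary}

\begin{proof}
Whiten as in Section~\ref{sec:targets}. For the analysis, mark each sample point $x$ with probability $\frac1B\frac{dQ'}{dQ}(x)$. The marked points are independent draws from $Q'$, and by the Chernoff bound there are at least $m/(2B)$ of them. The uniform distribution on them is then a $2B$-reweighting. Disagreement regions have VC-dimension $O(d)$, so its discrepancy to $Q'$ is $O(\sqrt{Bd/m})$. By Markov's inequality, we can take $\eta=O(\L_Q(h^*,f_Q)+1/m)$. With suitable constants, each of these statements fails with probability at most $0.002$. Now apply Theorem~\ref{th:main}.
\end{proof}

We compare these results with what is possible and with what was known.
\begin{enumerate}
\item[(i)] The dependence on $\tau+B\eta$ is optimal. Let $P$ be Gaussian, and take two hypotheses whose disagreement region $W$ has mass $\tau+B\eta<1$. Split $W$ into parts $W_1$ and $W_2$ of masses $\tau$ and $B\eta$. Obtain $Q'$ from $P$ by moving the mass of $W_1$ out of $W$. Obtain $Q$ from $Q'$ by scaling down the mass on $W_2$ by a factor $B$ and moving the rest out of $W$. Then $\dis(P,Q')\le\tau$, $Q'\le BQ$ and $Q(W)=\eta$. If one of the two hypotheses labels the source, both have source error at most $\eta$, and either may label the target. Every algorithm thus has error at least $(\tau+B\eta)/2$ in one of the two cases.
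\item[(ii)] When $Q=P$, Corollary~\ref{cor:iid} recovers the constant-factor guarantee of \citet{abl}. In general, a fraction $1-1/B$ of the source distribution is arbitrary, and the rest need only be close to $P$ in discrepancy. It may be singular with respect to $P$ and have no finite moments.
\item[(iii)] When $B=1$ and $P$ is Gaussian, $\dis(P,\h Q)\le\tau$ says that the sample defines a binary stable embedding of the sphere \citep{jlbb}. Theorem~\ref{th:main} shows that every such embedding can be decoded in polynomial time, to accuracy $O(\tau+\eta)$, after a fraction $\eta$ of adversarial bit flips.
\end{enumerate}

\section{Domain Adaptation under Coverage Alone}
\label{sec:cover}

By Proposition~\ref{prop:bench}(c), the modulus $\omega$ determines the best possible error within a factor of two. In particular, if $\omega(\delta)\le\epsilon$, exhaustive search achieves error $\epsilon$ at noise rate $\delta/2$. We now ask what can be done in polynomial time under this assumption alone.

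\subsection{Upper bound}

Algorithm \textsc{Adapt} still tolerates a noise rate that is independent of the dimension.

\begin{theorem}
\label{th:cover}
There is an absolute constant $C$ such that the following holds for all $\epsilon,\gamma,\delta\in(0,1/2]$. Let $P$ be normalized, with $\Pr_P[|w\cdot x|\le\gamma]\le\epsilon$ for all unit vectors $w$. If $\omega(\delta)\le\epsilon$ and $\eta\le(\epsilon\gamma)^{C/\delta}$, then $\L_P(\bar h,w^*)\le100\,\epsilon$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:perceptron}, at least three quarters of the iterates have $e_t\le12\sqrt\eta$. Wherever $\bar h$ errs, at least $m/4$ of these iterates err. It therefore suffices to show that each of them, say $v$, has $\L_P(v,w^*)\le25\epsilon$.

Let $\lambda=\epsilon\gamma$ and $L=\lceil6(2+\log_2(1/\lambda))/\delta\rceil$. Draw $s$ uniformly from $\{\lambda2^{-j}\colon1\le j\le L\}$, independently of $g$, and set
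\[
u=w^*+\lambda v+sg,\qquad u'=\lambda w^*+v+sg.
\]
We show that $u$ and $u'$ are close to $w^*$ and $v$ on the target, and close to each other on the source.

Let $X_0$ be the set of $x$ with $h_u(x)\ne h_{w^*}(x)$ or $h_{u'}(x)\ne h_v(x)$. For such an $x$, either one of $|w^*\cdot x|,|v\cdot x|$ is at most $\gamma$, or one of $\lambda|w^*\cdot x|,\lambda|v\cdot x|,s|g\cdot x|$ exceeds $\gamma/2$. By Chebyshev's inequality,
\[
\E[P(X_0)]\le2\epsilon+12\lambda^2/\gamma^2\le8\epsilon.
\]

On the source, write $\beta_i=a_i\cdot v$, $A_i=\alpha_i+\lambda\beta_i$ and $A_i'=\lambda\alpha_i+\beta_i$. The vectors $u$ and $u'$ disagree on $x_i$ only if $-s\,a_i\cdot g$ lies between $A_i$ and $A_i'$. Let $\rho=\eta^{1/4}$. The indices that are noisy, or that have $\beta_i\le0$ and $\alpha_i>\rho$, form a fraction at most $\eta+12\sqrt\eta/\rho\le13\rho$ of the sample. Every other index is clean and falls in one of two cases.
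\begin{enumerate}
\item[(a)] Either $\beta_i>0$, or $\alpha_i\le\rho$ and $\beta_i\le-2\rho/\lambda$. Then $A_i/A_i'\in[\lambda/2,2/\lambda]$. For each value of $g$, at most $2+\log_2(1/\lambda)$ values of $s$ produce a disagreement. Its probability is thus at most $\delta/6$.
\item[(b)] $\alpha_i\le\rho$ and $-2\rho/\lambda<\beta_i\le0$. Then $|A_i|,|A_i'|\le2\rho/\lambda$. By \eqref{eq:g}, the probability of a disagreement is at most $2^{L+1}\rho/\lambda^2$.
\end{enumerate}
Consequently,
\[
\E[\L_{\h Q}(u,u')]\le\frac\delta6+\Big(13+\frac{2^{L+1}}{\lambda^2}\Big)\eta^{1/4}\le\frac\delta3.
\]
The last inequality holds for $C$ large enough, because $\lambda\le1/4$ implies $2^L\le2\lambda^{-12/\delta}$ and $\delta\ge\lambda^{1/\delta}$.

By Markov's inequality, some choice of $(s,g)$ has both $P(X_0)\le24\epsilon$ and $\L_{\h Q}(u,u')\le\delta$. For that choice, $\L_P(v,w^*)\le\L_P(u,u')+P(X_0)\le25\epsilon$.
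\end{proof}

\subsection{Lower bound}

The exponential loss in Theorem~\ref{th:cover} comes from the number of scales $s$. We show that it is unavoidable by building a source that spreads its mass over these scales.

A \emph{$k$-XOR equation} consists of independent uniform indices $i_1,\dots,i_k\in\{1,\dots,n\}$ and a sign. In the \emph{random} case, the sign is uniform and independent of the indices. In the \emph{planted} case, all equations share a uniform secret $\sigma\in\{\pm1\}^{k\times n}$, and the sign is $\prod_j\sigma_{j,i_j}$, flipped independently with probability $\nu$.

\begin{assumption}[Noisy XOR]
\label{as:xor}
There is $k_0$ such that, for all constants $k\ge k_0$ and $\nu\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes $\lfloor n^{k/4}\rfloor$ planted equations from as many random ones with constant advantage.
\end{assumption}

Assumptions of this kind go back to \citet{alek}. The known polynomial-time algorithms need about $n^{k/2}$ equations. See \citet{fpv} and \citet{daniely} for the supporting evidence.

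The next lemma turns equations into linear relations. It uses the interpolation idea of \citet{daniely}, and we need in addition a bound on the norm. Both lemmas below are proved in the Appendix.

\begin{lemma}
\label{lem:features}
Let $k$ be a multiple of $20$. There are $N\in[n^{k/10},2^kn^{k/10}]$ and a randomized polynomial-time map from an equation to a pair $(\psi,b)\in\Rset^N\times\{\pm1\}$ with $\E[\psi\psi^\top]=I$ and the following properties. In the random case, $b$ is uniform and independent of $\psi$. In the planted case, for each $\sigma$ there is $u^*\in\Rset^N$ with
\[
\norm{u^*}\le2^k\qquad\text{and}\qquad\Pr[u^*\cdot\psi\ne b]\le\nu+2e^{-k/200}.
\]
\end{lemma}

We say that $x$ \emph{separates} $w$ and $w'$ if $(w\cdot x)(w'\cdot x)<0$. Let $(z_0,z_1)$ denote a standard Gaussian vector in the plane conditioned on $z_0>|z_1|+1$.

\begin{lemma}
\label{lem:separate}
Let $Z=(z_0,z_1,z_2,z_3)$, where $z_2,z_3$ are independent standard Gaussians. Let $\mathcal K$ be a compact set of linearly independent pairs $(p,p')$ in $\Rset^4$, none of which has both vectors in $\Rset^2\times\{0\}^2$. Then there is $c>0$ such that $Z$ separates each pair of $\mathcal K$ with probability at least $c$.
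\end{lemma}

\begin{theorem}
\label{th:hard}
Suppose that Assumption~\ref{as:xor} holds, and let $P$ be the standard Gaussian. For every $\epsilon\in(0,1/10)$ there is $c>0$ such that, for every constant $\eta\in(0,10^{-3})$, no randomized polynomial-time algorithm solves the following problem. Given a sample with
\[
\omega\big(c/\log(1/\eta)\big)\le\epsilon
\]
on which an unknown $w^*$ has error at most $\eta$, return with probability at least $2/3$ an efficiently computable classifier $h$ with $\L_P(h,w^*)\le1/5$.
\end{theorem}

\begin{proof}
Let $k\ge k_0$ be the least multiple of $20$ with $2e^{-k/200}\le\eta/8$. Set
\[
\nu=\eta/8,\qquad\Gamma=2^{k+1}/\sqrt\eta,\qquad\theta=\epsilon/10,\qquad L=1+\big\lceil\log_2((\Gamma+1)/\theta)\big\rceil.
\]
For fixed $\epsilon$, we have $L=O(\log(1/\eta))$. We work in $\Rset\times\Rset\times\Rset^N$, so $d=N+2$.

\emph{The sample.} Draw a uniform sign $\chi$. Generate $m=d^2$ labeled points independently, each of one of the following three types with equal probability:
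\[
\begin{array}{lll}
\text{(A)}&x=(z_0,z_1,\xi),&y=+1;\\[2pt]
\text{(B)}&x=(z_0,z_1,0)+\frac rs\,(0,-b,\Gamma\psi),&y=+1;\\[2pt]
\text{(C)}&x=(r',0,r\Gamma\psi),&y=\sgn(r'+r\chi b).
\end{array}
\]
Here $\xi\sim N(0,I_N)$, the variables $r,r'$ are standard Gaussians, $s$ is uniform on $\{\theta2^j\colon0\le j<L\}$, and $(\psi,b)$ comes from a fresh equation. This uses $O(n^{k/5})$ equations.

In the random case, the sample is independent of $\chi$. Indeed, $\chi$ appears only in type (C), where it is multiplied by an independent uniform sign that is used nowhere else.

Now consider the planted case, with $\sigma$ fixed. Let $w^*$ be the unit vector in the direction of $(1,\chi,\chi u^*/\Gamma)$. The inner products of this last vector with the three types of points are
\[
z_0+\chi z_1+\frac{\chi\,u^*\cdot\xi}{\Gamma},\qquad
z_0+\chi z_1+\frac{r\chi}{s}(u^*\cdot\psi-b),\qquad
r'+r\chi\,u^*\cdot\psi.
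\]
We have $z_0+\chi z_1>1$ and $\norm{u^*}/\Gamma\le\sqrt\eta/2$. By Chebyshev's inequality and Lemma~\ref{lem:features}, each type is mislabeled by $w^*$ with probability at most $\eta/4$. So $w^*$ has empirical error at most $\eta$ with probability $1-o(1)$.

\emph{Coverage.} We claim that a sample point separates any fixed unit vectors $w=(w_0,w_1,u)$ and $w'=(w_0',w_1',u')$ at angle at least $\pi\epsilon$ with probability at least $c'/L$, where $c'$ depends only on $\epsilon$. Moving $w'$ toward $w$ along a shortest arc only shrinks the set of separating points. We may thus assume that the angle is exactly $\pi\epsilon$.

Suppose first that $\max(\norm u,\norm{u'})\ge\theta$. By the rotation invariance of $\xi$, we may take $u,u'\in\Rset^2$ when considering type (A). The resulting pairs form a compact set, so by Lemma~\ref{lem:separate} a point of type (A) separates them with probability bounded below.

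Suppose next that $\norm u,\norm{u'}<\theta$. Deleting $u$ and $u'$ changes the area spanned by $w$ and $w'$ by at most $2\theta$, so
\begin{equation}
\label{eq:det}
|w_0w_1'-w_1w_0'|\ge\sin(\pi\epsilon)-2\theta\ge1.8\,\epsilon.
\end{equation}
Let $\ell=\Gamma u\cdot\psi-bw_1$, $\ell'=\Gamma u'\cdot\psi-bw_1'$ and $R=\max(|\ell|,|\ell'|)$. Since $\E[\psi\psi^\top]=I$, we have $R\le\Gamma+1$ with probability at least $1-2\theta^2\ge1/2$. Fix such a pair $(\psi,b)$.
\begin{enumerate}
\item[(a)] If $R\ge\theta$, one of the $L$ values of $s$ has $R/s\in[1,2]$. For this $s$ and a point of type (B), the pair $(w\cdot x,w'\cdot x)$ is distributed as $(p\cdot Z,p'\cdot Z)$, where $p=(w_0,w_1,\ell/s,0)$ and $p'=(w_0',w_1',\ell'/s,0)$. By \eqref{eq:det}, these pairs lie in a compact set that depends only on $\epsilon$ and to which Lemma~\ref{lem:separate} applies.
\item[(b)] If $R<\theta$, a point of type (C) separates $w$ and $w'$ exactly when $(r',r)$ separates the planar vectors $(w_0,bw_1+\ell)$ and $(w_0',bw_1'+\ell')$. These have norm at most $2$. By \eqref{eq:det}, their determinant is at least $\epsilon$ in absolute value. They are therefore separated with probability at least $\epsilon/(4\pi)$.
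\end{enumerate}
Since $(\psi,b)$ has the same distribution in types (B) and (C), the claim follows.

Disagreement regions have VC-dimension $O(d)$, and $m=d^2$. By uniform convergence, with probability $1-o(1)$, every pair with $\L_P(w,w')\ge\epsilon$ has $\L_{\h Q}(w,w')>c'/(2L)$. This is the required bound on $\omega$.

\emph{The test.} Run the supposed algorithm, stopping it at its time bound, to obtain $h$. The classifiers defined by $(1,1,0)$ and $(1,-1,0)$ are at distance $1/2$ under $P$. Estimate by sampling which of them is closer to $h$, and answer ``planted'' if it is $(1,\chi,0)$.

In the planted case, $w^*$ is within distance $\sqrt\eta/(2\pi)<0.01$ of $(1,\chi,0)$. A successful $h$ is then within $0.21$ of that classifier and at least $0.29$ from the other. So the test answers ``planted'' with probability at least $2/3-o(1)$. In the random case it does so with probability $1/2$. This contradicts Assumption~\ref{as:xor}.\footnote{The coordinates can be rounded to polynomially many bits. After a change of constants, the separations and labels used in the proof hold with a margin independent of $n$.}
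\end{proof}

For a Gaussian target, Theorem~\ref{th:cover} applies with $\gamma=\epsilon$. Thus, for a fixed small $\epsilon$, Theorems~\ref{th:cover} and~\ref{th:hard} place the tolerable noise rate at $e^{-\Theta(1/\delta)}$. For small $\eta$, the hard instances are statistically easy: since $2\eta\le c/\log(1/\eta)$, empirical risk minimization has target error at most $\epsilon$ on them.

\section{Conclusion}

We showed that a polynomial-time algorithm can compete with discrepancy minimization for linear classifiers, on arbitrary source samples, without computing any discrepancy. We also showed, under the noisy XOR assumption, that replacing the discrepancy by one-sided coverage costs an exponential factor in noise tolerance. Two questions remain open. The optimal rate of Theorem~\ref{th:main} requires $\eta\le c/B^2$, and we do not know whether the range between $1/B^2$ and $1/B$ is tractable. For affine and polynomial classifiers, our bound is linear in the discrepancy but only a fractional power of the noise rate.

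\appendix

\section{Proof of Lemma~\ref{lem:features}}

Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_k$, and let $b$ be the sign of the equation multiplied by $\prod_j\varepsilon_j$. Let $D=k/10$. The coordinates of $\psi$ are indexed by a set $S\subseteq\{1,\dots,k\}$ with $|S|\le D$ and a tuple $t\in\{1,\dots,n\}^S$:
\[
\psi_{S,t}=n^{|S|/2}\prod_{j\in S}\varepsilon_j\,\mathbf 1[i_j=t_j].
\]
Each coordinate has second moment one. Coordinates with different $S$ are orthogonal because of the signs, and coordinates with the same $S$ have disjoint supports. So $\E[\psi\psi^\top]=I$. The bounds on $N$ and the claim about the random case are immediate.

In the planted case, the signs $\phi_j=\varepsilon_j\sigma_{j,i_j}$ are independent and uniform, and $b=\prod_j\phi_j$ except with probability $\nu$. Let $T(\phi)$ be the number of negative $\phi_j$. Let $f$ be the polynomial of degree at most $D$ that equals $(-1)^T$ at the $D+1$ integers $T$ with $|T-k/2|\le k/20$. By Hoeffding's inequality, $f(T(\phi))=\prod_j\phi_j$ except with probability at most $2e^{-k/200}$. By Lagrange's formula, for all $T\in[0,k]$,
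\[
|f(T)|\le\sum_{j=0}^D\frac{k^D}{j!\,(D-j)!}=\frac{(2k)^D}{D!}\le(20e)^{k/10}\le2^k.
\]
Write $f(T(\phi))=\sum_{|S|\le D}f_S\prod_{j\in S}\phi_j$ and define
\[
u^*_{S,t}=f_S\,n^{-|S|/2}\prod_{j\in S}\sigma_{j,t_j}.
\]
Then $u^*\cdot\psi=f(T(\phi))$. By Parseval's identity, $\norm{u^*}^2=\sum_Sf_S^2\le4^k$. \qed

\section{Proof of Lemma~\ref{lem:separate}}

The vector $Z$ has a positive density on the open set $U=\{z\in\Rset^4\colon z_0>|z_1|+1\}$. Fix $(p,p')\in\mathcal K$. The linear map $z\mapsto(p\cdot z,p'\cdot z)$ is onto $\Rset^2$, so the image of $U$ is open. The set $U$ is invariant under translations in its last two coordinates, on which the map does not vanish identically. Hence the image contains an entire line that misses the origin. Such a line crosses a coordinate axis away from the origin, and the product of the two coordinates changes sign there. Thus the separating points form a nonempty open subset of $U$, which has positive probability.

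By Fatou's lemma, this probability is a lower semicontinuous function of $(p,p')$. It therefore attains a positive minimum on $\mathcal K$. \qed

{\small
\begin{thebibliography}{99}

\bibitem[Alekhnovich(2003)]{alek}
Alekhnovich, M. (2003). More on average case vs approximation complexity. \emph{FOCS}.

\bibitem[Awasthi et~al.(2017)]{abl}
Awasthi, P., Balcan, M.~F., \& Long, P.~M. (2017). The power of localization for efficiently learning linear separators with noise. \emph{Journal of the ACM}, 63.

\bibitem[Ben-David et~al.(2007)]{bendavid}
Ben-David, S., Blitzer, J., Crammer, K., \& Pereira, F. (2007). Analysis of representations for domain adaptation. \emph{NIPS 2006}.

\bibitem[Blum et~al.(1998)]{bfkv}
Blum, A., Frieze, A., Kannan, R., \& Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22.

\bibitem[Carbery and Wright(2001)]{cw}
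Carbery, A., \& Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\Rset^n$. \emph{Mathematical Research Letters}, 8.

\bibitem[Chandrasekaran et~al.(2024)]{ckksv}
Chandrasekaran, G., Klivans, A.~R., Kontonis, V., Stavropoulos, K., \& Vasilyan, A. (2024). Efficient discrepancy testing for learning with distribution shift. arXiv:2406.09373.

\bibitem[Chen et~al.(2020)]{ckmy}
Chen, S., Koehler, F., Moitra, A., \& Yau, M. (2020). Classification under misspecification: Halfspaces, generalized linear models, and evolvability. \emph{NeurIPS}.

\bibitem[Cortes and Mohri(2014)]{cm}
Cortes, C., \& Mohri, M. (2014). Domain adaptation and sample bias correction theory and algorithm for regression. \emph{Theoretical Computer Science}, 519.

\bibitem[Diakonikolas et~al.(2020)]{dktz}
Diakonikolas, I., Kontonis, V., Tzamos, C., \& Zarifis, N. (2020). Non-convex SGD learns halfspaces with adversarial label noise. \emph{NeurIPS}.

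\bibitem[Diakonikolas et~al.(2021a)]{dkktz}
Diakonikolas, I., Kane, D.~M., Kontonis, V., Tzamos, C., \& Zarifis, N. (2021a). Efficiently learning halfspaces with Tsybakov noise. \emph{STOC}.

\bibitem[Diakonikolas et~al.(2021b)]{dkt}
Diakonikolas, I., Kane, D.~M., \& Tzamos, C. (2021b). Forster decomposition and learning halfspaces with noise. \emph{NeurIPS}.

\bibitem[Feldman et~al.(2015)]{fpv}
Feldman, V., Perkins, W., \& Vempala, S. (2015). On the complexity of random satisfiability problems with planted solutions. \emph{STOC}.

\bibitem[Forster(2002)]{forster}
Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65.

\bibitem[Frei et~al.(2021)]{fcg}
Frei, S., Cao, Y., \& Gu, Q. (2021). Agnostic learning of halfspaces with gradient descent via soft margins. \emph{ICML}.

\bibitem[Hanneke and Kpotufe(2019)]{hk}
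Hanneke, S., \& Kpotufe, S. (2019). On the value of target data in transfer learning. \emph{NeurIPS}.

\bibitem[Jacques et~al.(2013)]{jlbb}
Jacques, L., Laska, J.~N., Boufounos, P.~T., \& Baraniuk, R.~G. (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Transactions on Information Theory}, 59.

\bibitem[Kalai and Kanade(2021)]{kk}
Kalai, A., \& Kanade, V. (2021). Efficient learning with arbitrary covariate shift. \emph{ALT}.

\bibitem[Kelner et~al.(2023)]{kelner}
Kelner, J., Li, J., Liu, A., Sidford, A., \& Tian, K. (2023). Semi-random sparse recovery in nearly-linear time. \emph{COLT}.

\bibitem[Klivans et~al.(2024)]{ksv}
Klivans, A.~R., Stavropoulos, K., \& Vasilyan, A. (2024). Testable learning with distribution shift. \emph{COLT}.

\bibitem[Klivans et~al.(2026)]{kpsv}
Klivans, A.~R., Patel, S., Stavropoulos, K., \& Vasilyan, A. (2026). Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005.

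\bibitem[Daniely(2016)]{daniely}
Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. \emph{STOC}.

\bibitem[Mansour et~al.(2009)]{mmr}
Mansour, Y., Mohri, M., \& Rostamizadeh, A. (2009). Domain adaptation: Learning bounds and algorithms. \emph{COLT}. arXiv:0902.3430.

\bibitem[Steinhardt et~al.(2018)]{scv}
Steinhardt, J., Charikar, M., \& Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. \emph{ITCS}.

\bibitem[Tyler(1987)]{tyler}
Tyler, D.~E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Annals of Statistics}, 15.

\bibitem[Zheng(2026)]{zheng}
Zheng, Z. (2026). Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

\end{thebibliography}
}
\end{document}
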